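\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\patt}{\mathbf{patt}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The worst-case false discovery rate of SLOPE\\ with uncorrelated nulls and correlated signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hejn\'y, Wallin and Bogdan showed that SLOPE with Benjamini--Hochberg weights asymptotically controls the false discovery rate (FDR) at level $q$ when each null predictor has unit variance and is uncorrelated with all other predictors. Their result holds for every fixed signal and every positive definite covariance among the relevant predictors. We determine how much of this guarantee holds uniformly in the signal. For standardized predictors, the worst limiting FDR over all dimensions, signals and such covariances is $(1/e+o(1))\,q\log(1/q)$ as $q\to0$. If the relevant predictors may have standard deviations up to $q^{-a}$, the constant $1/e$ becomes $e^{-1/(1+a)}$. The results cover the quadratic, Huber and quantile losses under the usual noise assumptions, and least squares with a fixed design and Gaussian noise. The upper bound is nonasymptotic in the Gaussian model. The lower bound uses nearly singular designs in which a false discovery removes true discoveries by joining their cluster.
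\end{abstract}

\section{Introduction}

Let $y=X\beta^0+\varepsilon$, where the rows of $X\in\R^{n\times p}$ are i.i.d.\ and centered with covariance $C\succ0$, and $\varepsilon$ has i.i.d.\ entries independent of $X$. SLOPE \cite{slope} estimates $\beta^0$ by adding to a loss function a multiple of the norm
\[
J_\lambda(b)=\sum_{k=1}^p\lambda_k|b|_{(k)},\qquad |b|_{(1)}\ge\dots\ge|b|_{(p)} .
\]
Throughout, we use the Benjamini--Hochberg (BH) weights $\lambda_k=\Phi^{-1}(1-kq/(2p))$ with $q\in(0,1)$. Let $I_0=\{j:\beta^0_j=0\}$, $p_0=|I_0|$ and $q_0=qp_0/p$. If an estimator has $R$ nonzero coordinates, $V$ of them in $I_0$, its false discovery rate is $\FDR=\E[V/(R\vee1)]$.

For an orthogonal design and Gaussian noise, SLOPE satisfies $\FDR\le q_0$ \cite{slope}. Kos and Bogdan \cite{kos} obtained asymptotic control for independent Gaussian predictors, sparse strong signals and slightly enlarged weights. Hejn\'y, Wallin and Bogdan \cite{hwb} proved that the clustering pattern of SLOPE converges weakly for fixed $p$ and $\beta^0$. They deduced, for the quadratic, Huber and quantile losses, that the limiting FDR is at most $q_0$ whenever
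\begin{equation}\label{block}
C=\mathbb I_{I_0}\oplus\Sigma,\qquad \Sigma\succ0\ \text{arbitrary};
\end{equation}
see \cite[Remark 4.8 and Section 5]{hwb}. Pattern convergence has since been extended to other penalties, losses and graphical models \cite{hwbk,hwb2,graph}, again at a fixed parameter.

It is natural to expect that \eqref{block} gives FDR control uniformly in $\beta^0$. The BH procedure itself is valid under any dependence among the non-null statistics, provided that the null statistics are independent of them and of each other \cite{bh}. The adversarial examples of Su \cite{su} and the recent Gaussian factor examples discussed by Sun \cite{sun} all use dependence involving the nulls. Under \eqref{block} there is no such dependence.

The best uniform bound that we can extract from earlier work is the following. In the Gaussian model, every null selected by SLOPE has $p$-value at most $qR/p$, by \cite[Theorem 3.2]{kos}. The argument for compliant procedures of Dwork, Su and Zhang \cite{dsz} and Su \cite[Theorem 3]{su} then gives
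\begin{equation}\label{linking}
\FDR\le q_0+q_0\log(1/q_0).
\end{equation}

In this paper we show that for standardized predictors neither $q_0$ nor \eqref{linking} is the right answer. Taking the supremum over dimensions, null sets and correlation matrices $\Sigma$, we prove
\[
\sup_{p,\,I_0,\,\Sigma}\ \lim_{n\to\infty}\ \sup_{\beta^0}\ \FDR(\hat\beta_n)=\Big(\frac1e+o(1)\Big)\,q\log\frac1q\qquad(q\to0).
\]
If we only require $\Sigma_{ii}\le q^{-2a}$, the constant is $e^{-1/(1+a)}$. Thus the guarantee of \cite{hwb} cannot be made uniform even up to a constant factor. On the other hand, the leading constant in \eqref{linking} can be improved for every finite $a\ge0$.

The constant comes from clustering. A null coefficient that grows inside a cluster can push other members of the cluster to zero. Convexity limits the resulting FDR inflation to $1/e$ per unit increase in the logarithm of that coefficient, and Gaussian noise limits the range of this logarithm. Our designs attain both limits at once.

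\subsection{Overview}

Section 2 defines the Gaussian problem that describes SLOPE under local alternatives. Section 3 collects the facts on subdifferentials that we need. Section 4 contains the upper bound (Theorem \ref{upper}), the construction (Proposition \ref{lower}) and the main result (Theorem \ref{main}). In Section 5 we show that pattern convergence is uniform in $\beta^0$, which carries the result over to random designs and robust losses. The Appendix gives an unstandardized example whose FDR exceeds $0.114$ at $q=0.05$.

\section{The local Gaussian problem}

Let $s=p-p_0$, assume $s,p_0\ge1$, and label the coordinates so that $S=I_0^c=\{1,\dots,s\}$. For $C$ as in \eqref{block}, $\theta\in\R^p$ with support $S$, and $W\sim\mathcal N(0,C)$, set
\begin{equation}\label{local}
\hat\theta=\argmin_{b\in\R^p}\ \tfrac12(b-\theta)^TC(b-\theta)-b^TW+J_\lambda(b).
\end{equation}
This is exactly SLOPE for a fixed design with Gram matrix $C$ and standard Gaussian noise. It is also the SLOPE version of the local limit of Knight and Fu \cite{kf}. We write $\FDR(\Sigma,\theta)$ for its false discovery rate.

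\begin{definition}
For $L\in[1,\infty]$, let $\mathcal F(p,p_0,q,L)$ be the supremum of $\FDR(\Sigma,\theta)$ over all $\theta$ with support $S$ and all $\Sigma\succ0$ with $\max_i\Sigma_{ii}\le L^2$. We also put
\[
N=\min\{s,\,1/q_0\}.
\]
\end{definition}

Let $\varphi$ be the standard normal density and $T(t)=2(1-\Phi(t))$, so that $T(\lambda_k)=kq/p$. The hazard rate $h=-T'/T$ is increasing, with $h(0)^2=2/\pi$, $h(t)>t$, and $h(t)/t\to1$ as $t\to\infty$. In particular,
\begin{equation}\label{hazard}
T(t)\le e^{-t^2/2},\qquad T(t+u)\le T(t)e^{-h(t)u}\qquad(t,u\ge0).
\end{equation}

Let $Y_k=k^{-1}\#\{j\in I_0:|W_j|\ge\lambda_k\}$. Since the $T(|W_j|)$, $j\in I_0$, are independent and uniform, $Y_k$ is a reverse martingale with mean $q_0$ and variance at most $q_0/k$. Doob's inequalities give
\begin{equation}\label{doob}
\PP\big[\max_kY_k\ge y\big]\le\frac{q_0}{y},\qquad \E\max_{k>r}|Y_k-q_0|^2\le\frac{4q_0}{r+1}.
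\end{equation}

\section{Subdifferential and tight sets}

A vector $b$ minimizes \eqref{local} if and only if
\begin{equation}\label{kkt}
v:=W-C(b-\theta)\in\partial J_\lambda(b).
\end{equation}
The subdifferential is well known \cite{st,hwb}. We use it in the following form.

\begin{definition}
Let $\Lambda_k=\lambda_1+\dots+\lambda_k$. A vector $v$ is \emph{feasible} if $\sum_{i\in B}|v_i|\le\Lambda_{|B|}$ for every $B\subset\{1,\dots,p\}$. A set $B$ is \emph{tight} if equality holds.
\end{definition}

\begin{lemma}\label{tight}
We have $v\in\partial J_\lambda(b)$ if and only if $v$ is feasible, $v_ib_i\ge0$ for all $i$, and all level sets $B_t=\{i:|b_i|>t\}$, $t\ge0$, are tight. If $v$ is feasible and $B$ is tight, then $|v_i|\ge\lambda_{|B|}$ for $i\in B$ and $|v_i|\le\lambda_{|B|+1}$ for $i\notin B$.
\end{lemma}

\begin{proof}
The feasible vectors form the dual unit ball of $J_\lambda$. Hence $v\in\partial J_\lambda(b)$ means that $v$ is feasible and $v^Tb=J_\lambda(b)$. The first claim follows from
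\[
J_\lambda(b)=\int_0^\infty\Lambda_{|B_t|}\,dt,\qquad \sum_i|v_ib_i|=\int_0^\infty\sum_{i\in B_t}|v_i|\,dt .
\]
For the second, apply feasibility to $B\setminus\{i\}$ or $B\cup\{i\}$.
\end{proof}

At a minimizer, \eqref{block} and \eqref{kkt} give $|W_j|=|v_j|+|b_j|$ for $j\in I_0$. Therefore every nonempty tight set satisfies
\begin{equation}\label{count}
|B\cap I_0|\le|B|\,Y_{|B|}.
\end{equation}
In particular, $V/R\le Y_R$ when $R\ge1$.

Our examples are easiest to describe with a singular $\Sigma=A^TA$. We then write $W_S=A^T\xi$, with $\xi$ standard Gaussian and independent of $W_{I_0}$. Up to a constant, the objective is
\begin{equation}\label{singular}
\tfrac12\|W_{I_0}-b_{I_0}\|^2+\tfrac12\|\xi-A(b_S-\theta_S)\|^2+J_\lambda(b).
\end{equation}
By strict convexity of the squared norm, all minimizers have the same $b_{I_0}$ and $Ab_S$, and hence the same $v$. Let $U$ be the number of indices in $S$ that belong to at least one tight set of $v$.

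\begin{lemma}\label{perturb}
Suppose that $A$ has no zero column, and let $\Sigma_\epsilon=(1-\epsilon)\Sigma+\epsilon\,\mathrm{diag}(\Sigma)$. For $0<\epsilon<1$ this matrix is positive definite and has the same diagonal as $\Sigma$. Moreover,
\[
\liminf_{\epsilon\downarrow0}\FDR(\Sigma_\epsilon,\theta)\ge\E\left[\frac{\one\{b_{I_0}\ne0\}}{U+1}\right].
\]
\end{lemma}

\begin{proof}
Only the inequality needs proof. In \eqref{singular}, replace $A$ by the matrix that stacks $\sqrt{1-\epsilon}\,A$ and $\sqrt\epsilon\,\mathrm{diag}(\Sigma)^{1/2}$, and extend $\xi$ by independent Gaussians. Fix the noise. The objective is jointly continuous in $(\epsilon,b)$ and is at least $J_\lambda(b)$. So its minimizers $b^\epsilon$ are bounded, and their limit points as $\epsilon\downarrow0$ minimize \eqref{singular}. It follows that $b^\epsilon_{I_0}\to b_{I_0}$ and $v^\epsilon\to v$.

The support of $b^\epsilon$ is tight for $v^\epsilon$, so for small $\epsilon$ it is tight for $v$. It then contains at most $U$ signals, and at least one null if $b_{I_0}\ne0$. Fatou's lemma finishes the proof.
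\end{proof}

\section{Worst-case false discovery rate}

\subsection{Upper bound}

\begin{theorem}\label{upper}
Let $1\le L<\infty$ and $\max_i\Sigma_{ii}\le L^2$. For every $\theta$ with support $S$ and every $x\in[0,1]$,
\[
\FDR(\Sigma,\theta)\le q_0\Big\{(1-x)e^{-x}\log N+x^2e^{-x}\log(NL)+\tfrac15\log\log(eN)+13\Big\}.
\]
\end{theorem}

For $x=\log N/\log(NL)$, the first two terms add up to $e^{-x}\log N$. For standardized predictors, $x=1$ gives $e^{-1}\log N$.

We prepare the proof with two lemmas. The first handles null coefficients that are not too small. It compares a derivative with its running mean in an exponent, as do the inequalities of Carleman and Knopp \cite{hlp}.

\begin{lemma}\label{scale}
Let $j\in I_0$, $1\le r\le p$, $0<\tau<\tau'\le\infty$ and $x\in[0,1]$. Then
\[
\E\,\frac{\one\{\tau<|\hat\theta_j|\le\tau',\,R\le r\}}{R\vee1}
\le\frac qp\left\{1+(1-x)e^{-x}\log r+x^2e^{-x}\int_\tau^{\tau'}e^{-h(\lambda_r)t}\,\frac{dt}t\right\}.
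\]
\end{lemma}

\begin{proof}
Condition on $W_{-j}$, which is independent of $W_j$. Minimize \eqref{local} over $b_{-j}$ with $b_j=t$ fixed. Up to a constant, the result is $\frac12(t-W_j)^2+\psi(t)$, where $\psi$ is even, convex, $\lambda_1$-Lipschitz and does not depend on $W_j$. For $t>0$ put
\[
\mu(t)=\frac{\psi(t)-\psi(0)}t .
\]
This function is nondecreasing and locally Lipschitz. It satisfies $0\le\mu\le\psi'_-\le\lambda_1$, and $\psi'=\mu+t\mu'$ almost everywhere.

Suppose that $t=|\hat\theta_j|>0$. Setting the $j$th coordinate of $\hat\theta$ to zero lowers $J_\lambda$ by $\int_0^t\lambda_{|B_u|}du\ge t\lambda_R$. Hence $\mu(t)\ge\lambda_R$, that is,
\begin{equation}\label{key}
\frac1R\le\frac qp\cdot\frac1{T(\mu(|\hat\theta_j|))}.
\end{equation}
The optimality condition in the coordinate $j$ also gives, for $t>0$,
\[
Q(t):=\PP\big[|\hat\theta_j|\ge t\mid W_{-j}\big]\le T(t+\psi'_-(t)).
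\]

Let $t_0$ be the smallest $t\in[\tau,\tau']$ with $\mu(t)\ge\lambda_r$. If there is none, the event in the lemma is empty. Otherwise it implies $t_0\le|\hat\theta_j|\le\tau'$. Put $y(t)=t\mu'(t)h(\mu(t))\ge0$. By \eqref{key}, Fubini's theorem and \eqref{hazard}, the conditional expectation is at most $q/p$ times
\[
\frac{Q(t_0)}{T(\mu(t_0))}+\int_{t_0}^{\tau'}\frac{Q(t)}{T(\mu(t))}\,y(t)\,\frac{dt}t
\ \le\ 1+\int_{t_0}^{\tau'}y(t)e^{-y(t)}e^{-h(\lambda_r)t}\,\frac{dt}t .
\]
For all $y\ge0$ we have
\[
ye^{-y}\le x^2e^{-x}+(1-x)e^{-x}y .
\]
Indeed, the right side is the tangent at $x$ and is nondecreasing, while the left side is concave on $[0,2]$ and decreasing on $[1,\infty)$. It remains to note that
\[
\int_{t_0}^\infty y(t)\,\frac{dt}t\le\int_{\lambda_r}^{\lambda_1}h(u)\,du=\log r. \qedhere
\]
\end{proof}

The second lemma shows that very small coefficients contribute little. It uses a shift of the noise that preserves the pattern.

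\begin{lemma}\label{shift}
Let $\max_i\Sigma_{ii}\le L^2$, $M\ge L\ge1$, $1\le r\le p$ and $\tau=1/(rM)$. For $j\in I_0$,
\[
\E\,\frac{\one\{0<|\hat\theta_j|\le\tau,\ R\le r,\ \|W\|_\infty\le M\}}{R\vee1}\le5.7\,\frac qp .
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in\{-1,0,1\}^p$ with $\sigma_j\ne0$ and at most $r$ nonzero entries. Suppose that $W=w$ produces a solution $\hat\theta$ with sign vector $\sigma$. The vector $\hat\theta+\tau\sigma$ has the same signs and the same family of level sets. By \eqref{kkt} and Lemma \ref{tight}, it is the solution for $W=w+\tau C\sigma$.

If $\|w\|_\infty\le M$, this translation multiplies the density of $W$ by
\[
\exp\big(-\tau\sigma^Tw-\tfrac12\tau^2\sigma^TC\sigma\big)\ge e^{-3/2},
\]
because $\sigma^TC\sigma\le r^2L^2$. Thus
\[
\PP\big[\mathrm{sgn}\,\hat\theta=\sigma,\ |\hat\theta_j|\le\tau,\ \|W\|_\infty\le M\big]
\le e^{3/2}\,\PP\big[\mathrm{sgn}\,\hat\theta=\sigma,\ \tau<|\hat\theta_j|\le2\tau\big].
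\]
Divide by $\|\sigma\|_1$, sum over $\sigma$, and apply Lemma \ref{scale} with $x=1$ and $\tau'=2\tau$. The resulting constant is $e^{3/2}(1+e^{-1}\log2)<5.7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $r=\min\{p,\lfloor2N\rfloor\}$, $M=2L\sqrt{\log(p/q)}$ and $\tau=1/(rM)$. By \eqref{hazard},
\[
\PP[\|W\|_\infty>M]\le p(q/p)^2\le q_0 .
\]
The event $R>r$ is empty unless $r+1>2N$, and it contributes at most $3q_0$. If $N=1/q_0$, this follows from $V/R\le Y_R$ and the second part of \eqref{doob}. If $N=s$, the event forces $Y_R\ge V/R>1/2$, and we use the first part.

Summing Lemmas \ref{scale} and \ref{shift} over $j\in I_0$, and using $\int_z^\infty e^{-t}dt/t\le\log(1+1/z)$, we get
\[
\frac{\FDR}{q_0}\le10.7+(1-x)e^{-x}\log r+x^2e^{-x}\log\Big(1+\frac{rM}{h(\lambda_r)}\Big).
\]
Now $\log(p/q)=\log r+\int_0^{\lambda_r}h\le\log r+h(\lambda_r)^2$ and $h(\lambda_r)^2\ge2/\pi$. Therefore
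\[
1+\frac{rM}{h(\lambda_r)}\le1+4NL\sqrt{1+\tfrac\pi2\log(2N)}\le7NL\sqrt{\log(eN)} .
\]
The theorem follows from $r\le2N$, $x^2e^{-x}\le1/e$ and $10.7+\log2+e^{-1}\log7<13$.
\end{proof}

\subsection{Least favourable designs}

From now on $(p,p_0,q,L)$ varies along a sequence such that
\begin{equation}\label{regime}
N\to\infty,\qquad \log(p/q)=N^{o(1)},\qquad \frac{\log L}{\log N}\to a\in[0,\infty].
\end{equation}

As in \cite[Section 2]{su}, the logarithm will come from making $R$ proportional to the smallest null $p$-value. There an adversary chooses the non-null $p$-values after seeing the nulls. Here the two blocks are independent, and the penalty has to transmit the information.

The idea for $L=1$ is as follows. A few very large coefficients, which we call anchors, put many other signals exactly at their selection thresholds. The design also essentially fixes the sum of the estimates of these signals. If a null is tied with $k$ of them, the common magnitude is proportional to $1/k$, so the null can grow only by expelling signals. The cluster has size $k$ when
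\[
|W_j|\approx\lambda_k+k(\lambda_k-\lambda_{k+1})\approx\lambda_{k/e}.
\]
Larger column norms allow magnitudes proportional to $k^{-1-\kappa}$, which replaces $e$ by $e^{1/(1+\kappa)}$.

\begin{proposition}\label{lower}
Assume \eqref{regime} with $L$ finite. Fix $\eta\in(0,1/2)$, and fix $\kappa$ with $\kappa=0$ or $0<\kappa<a$. There are $\Sigma\succ0$ with all diagonal entries equal to $L^2$, and $\theta$ with support $S$, such that
\[
\FDR(\Sigma,\theta)\ge(1-2\eta-o(1))\,e^{-1/(1+\kappa)}\,q_0\log N .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the design.} Let $K=\max\{1,\lceil\kappa/\eta\rceil\}$ and
\[
k_l=\lfloor N^{\eta+l(1-2\eta)/K}\rfloor\quad(0\le l\le K),\qquad m_0=2K+2,\qquad m=k_K .
\]
The anchors are the coordinates $1,\dots,m_0$. Define the $K\times s$ matrix $G=(g_{li})$ by
\[
g_{l,2l+1}=\tfrac12,\qquad g_{l,2l+2}=-\tfrac12,\qquad g_{li}=\tfrac12\min\{i,k_l\}^\kappa\quad(m_0<i\le m),
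\]
with all other entries zero. Its columns satisfy $\|g_{\cdot i}\|\le\frac12\sqrt K N^\kappa<L$ for large $N$.

Put $c_i=\lambda_i\one\{i\le m\}$. For $\omega$ so large that the square roots are real, let $F$ be the $2\times s$ matrix with columns
\[
f_i=\Big(c_i/\omega,\ \sqrt{L^2-\|g_{\cdot i}\|^2-c_i^2/\omega^2}\Big)^T .
\]
The vectors $f_1,f_2$ are linearly independent, since they have equal norms and distinct positive first entries. Let $A$ stack $F$ and $G$, and split $\xi=(\xi',\xi'')$ accordingly. All columns of $A$ have norm $L$.

For a large parameter $H$, set $\theta_i=1$ for $m_0<i\le s$ and
\[
\theta_1=(K+2)H,\qquad\theta_2=(K+1)H,\qquad\theta_{2l+2}=(K+1-l)H\quad(1\le l\le K).
\]
Choose $\theta_{2l+1}$ so that $(G\theta_S)_l=4^l\log N$. Then $\theta_{2l+1}-\theta_{2l+2}$ does not depend on $H$. We write
\[
D_l=4^l\log N+\xi''_l,\qquad\Gamma_{lk}=\sum_{m_0<i\le k}g_{li},\qquad d_k=\lambda_k-\lambda_{k+1}.
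\]

\emph{Step 2: the events.} Call $k$ admissible if $k_{l-1}\log N\le k<k_l$ for some $l\in\{1,\dots,K\}$. This $l$ is unique. All estimates below are uniform over admissible $k$.

The function $\lambda(u)=T^{-1}(uq/p)$ satisfies
\[
-\lambda'(u)=\frac q{2p\,\varphi(\lambda(u))}=\frac1{u\,h(\lambda(u))},\qquad
\frac d{du}\log(-\lambda'(u))=-\frac{\lambda(u)}{u\,h(\lambda(u))}.
\]
Also $\lambda_{m+1}\to\infty$, since $(m+1)q/p\le(m+1)/N\to0$. Hence the sequence $(d_i)$ is decreasing, and
\begin{equation}\label{gaps}
\frac q{2p\,\varphi(\lambda_{k+1})}\le d_k\le\frac1{k\lambda_{k+1}},\qquad
\frac{d_{k+1}}{d_k}=1-\frac{1+o(1)}k .
\end{equation}
Summing powers gives $\Gamma_{lk}/g_{lk}=(1+o(1))k/(1+\kappa)$. For
\begin{equation}\label{range}
d_{k+1}/g_{l,k+1}<\vartheta<d_k/g_{lk}
\end{equation}
define
\[
t=\frac{D_l+\vartheta}{\Gamma_{lk}},\qquad z(\vartheta)=\lambda_{k+1}+\vartheta\Gamma_{lk}+t .
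\]
For $j\in I_0$, let $E_{jk}$ be the event that
\begin{enumerate}
\item[(i)] $\|\xi''\|_\infty\le\log N$;
\item[(ii)] $|W_j|=z(\vartheta)$ for some $\vartheta$ satisfying \eqref{range};
\item[(iii)] for every $i$, the $i$th largest of $|W_{j'}|$, $j'\in I_0\setminus\{j\}$, is less than $\lambda_{m+1+i}$.
\end{enumerate}
We claim that, for large $N$, every outcome in $E_{jk}$ has the following property: for all sufficiently large $H$, the minimizers of \eqref{singular} select $j$ as their only null, and $U=k$.

\emph{Step 3: a candidate minimizer.} Set $b_j=t\,\mathrm{sgn}(W_j)$ and $b_i=t$ for $m_0<i\le k$. Set all other non-anchor coordinates to zero. For $1\le l'\le K$, let $b_{2l'+2}=\theta_{2l'+2}$ and
\begin{equation}\label{pair}
b_{2l'+1}-b_{2l'+2}=2\big(D_{l'}+\vartheta\one\{l'=l\}-t\Gamma_{l'k}\big).
\end{equation}
Finally, choose $b_1,b_2$ so that $\xi'-F(b_S-\theta_S)=(\omega,0)^T$. By \eqref{pair} we have $\xi''-G(b_S-\theta_S)=-\vartheta e_l$. The vector $v$ in \eqref{kkt} is therefore
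\[
v_i=c_i-\vartheta g_{li}\quad(i\in S),\qquad v_j=(\lambda_{k+1}+\vartheta\Gamma_{lk})\,\mathrm{sgn}(W_j),
\]
and $v_{j'}=W_{j'}$ for the other nulls.

The difference \eqref{pair} is zero for $l'=l$. For $l'>l$ it is positive by (i), because $t\Gamma_{l'k}=D_l+\vartheta$ and $\vartheta<2d_k<1$. If $l'<l$, then $K>1$ and so $\kappa>0$. In that case $\Gamma_{l'k}/\Gamma_{lk}=O((\log N)^{-\kappa})$, and the difference is again positive. Since $b-\theta$ does not depend on $H$, for large $H$ we get
\begin{equation}\label{order}
b_1\ge b_2\ge\dots\ge b_{m_0}>t>0,\qquad b_{2l+1}=b_{2l+2}.
\end{equation}

\emph{Step 4: optimality.} Divide the coordinates into three groups: the anchors, the set $\{m_0+1,\dots,m\}\cup\{j\}$, and the rest. Allot to them the weights $(\lambda_1,\dots,\lambda_{m_0})$, $(\lambda_{m_0+1},\dots,\lambda_{m+1})$ and $(\lambda_{m+2},\dots,\lambda_p)$. We check that the sum of $|v_i|$ over any subset of a group is at most the sum of the same number of its largest allotted weights. This implies that $v$ is feasible.

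On the anchors, $v_i=\lambda_i$ except that an amount $\vartheta/2<d_k\le d_{2l+1}$ is moved from coordinate $2l+1$ to coordinate $2l+2$. So $v$ is a convex combination of the allotted weights and a permutation of them, and the inequalities hold.

In the second group, $v_i$ is strictly decreasing for $m_0<i\le m$. It is also positive, because
\[
\vartheta g_{lm}<d_k(k_l/k)^\kappa\le d_kN^\eta\le kd_k\le1/\lambda_m<\lambda_m .
\]
Nonempty subsets without $j$ thus satisfy the inequality strictly. For subsets that contain $j$ and $i-m_0$ other coordinates, the inequality reduces to
\[
\lambda_{k+1}+\vartheta\Gamma_{lk}\le\lambda_{i+1}+\vartheta\Gamma_{li}\qquad(m_0\le i\le m).
\]
The right side has increments $\vartheta g_{li}-d_i$. They increase with $i$, and by \eqref{range} they change sign between $k$ and $k+1$. So the inequality holds, and the only nonempty subset with equality is $\{m_0+1,\dots,k\}\cup\{j\}$.

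In the third group, the inequality is strict for all nonempty subsets, by (iii) and because $v_i=0$ for $m<i\le s$.

Thus $v$ is feasible, the set $\{1,\dots,k\}\cup\{j\}$ is tight, and it contains every tight set. By \eqref{order}, the other level sets of $b$ are initial segments of the anchors that do not split the pair $\{2l+1,2l+2\}$. These are tight as well. The signs of $v$ and $b$ agree, so Lemma \ref{tight} proves the claim. Since $b_{I_0}$ and $U$ are the same for all minimizers, the claim also shows that the events $E_{jk}$ are disjoint.

\emph{Step 5: the probabilities.} Event (i) has probability $1-o(1)$. If (iii) fails at index $i$, then $Y_{m+1+i}\ge1/(m+2)$. By \eqref{doob}, (iii) fails with probability at most $(m+2)q_0\le(m+2)/N=o(1)$. Both events are independent of $W_j$.

Given $\xi''$ satisfying (i), the values $z(\vartheta)$ fill an interval of length at least
\[
\frac{\Gamma_{lk}d_k}{g_{lk}}\left(1-\frac{d_{k+1}}{d_k}\Big(\frac k{k+1}\Big)^\kappa\right)=(1+o(1))\,d_k .
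\]
We have $t=O(N^{-\eta})$ and $\lambda_1\le\sqrt{2\log(p/q)}=N^{o(1)}$, so $t\lambda_1\to0$. By \eqref{gaps}, the right endpoint of the interval is at most
\[
\lambda_{k+1}+\frac{1+o(1)}{(1+\kappa)\lambda_{k+1}} .
\]
On the interval, the density of $|W_j|$ is therefore at least $2\varphi(\lambda_{k+1})e^{-1/(1+\kappa)-o(1)}$. Using \eqref{gaps} once more,
\[
\PP[E_{jk}]\ge(1-o(1))\,e^{-1/(1+\kappa)}\,q/p .
\]

By Fatou's lemma as $H\to\infty$ and Lemma \ref{perturb}, the supremum of $\FDR(\Sigma_\epsilon,\theta)$ over large $H$ and small $\epsilon$ is at least $\sum_{j,k}\PP[E_{jk}]/(k+1)$. The sum of $1/(k+1)$ over admissible $k$ equals $(1-2\eta+o(1))\log N$, which completes the proof.
\end{proof}

\begin{remark}
The values $\theta_i=1$ can be replaced by any larger constant without changing the proof. So no condition on the minimal signal strength that is chosen independently of $\Sigma$ restores FDR control.
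\end{remark}

\subsection{The sharp constant}

\begin{theorem}\label{main}
Under \eqref{regime},
\[
\mathcal F(p,p_0,q,L)=\big(e^{-1/(1+a)}+o(1)\big)\,q_0\log N,
\]
where the constant is $1$ for $a=\infty$. For $L=1$, the same holds if $\Sigma$ is restricted to correlation matrices.
\end{theorem}

\begin{proof}
For the upper bound, take $x=1/(1+a)$ in Theorem \ref{upper}. When $a=\infty$ this is $x=0$, and the bound does not involve $L$. For the lower bound, apply Proposition \ref{lower}, replacing an infinite $L$ by $N^{\log N}$. Take $\kappa=0$ if $a=0$ and let $\kappa\uparrow a$ otherwise. Then let $\eta\downarrow0$.
\end{proof}

\begin{corollary}\label{allp}
For each fixed $a\in[0,\infty]$, as $q\to0$,
\[
\sup_{p,\,p_0}\mathcal F(p,p_0,q,q^{-a})=\big(e^{-1/(1+a)}+o(1)\big)\,q\log(1/q).
\]
For $a=0$, the same holds over correlation matrices.
\end{corollary}

\begin{proof}
In Theorem \ref{upper}, take $x=1/(1+a)$ and bound $N$ by $1/q_0$. The resulting expression increases with $q_0$, so we may replace $q_0$ by $q$. For the lower bound, apply Theorem \ref{main} with $s=\lceil1/q\rceil$ and $p_0=s^2$.
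\end{proof}

\begin{example}
Fix any $q$, and let $p_0=1$ and $p\to\infty$. The only null predictor is orthogonal to everything else. Nevertheless, the worst FDR exceeds the orthogonal-design bound $q/p$ by the factor $(1/e+o(1))\log p$ for standardized predictors. Without standardization the factor is $(1+o(1))\log p$. To first order, this is the Benjamini--Yekutieli correction for arbitrarily dependent tests \cite{by}.
\end{example}

\section{General loss function}

We return to the random design of the Introduction. Let $\rho\ge0$ be convex. Assume that there are constants $\gamma,\delta>0$ and random vectors $W_n\overset d\to\mathcal N(0,C)$ such that, for every $u\in\R^p$,
\begin{equation}\label{lan}
\sum_{i=1}^n\big[\rho(\varepsilon_i-X_i^Tu/\sqrt n)-\rho(\varepsilon_i)\big]=\frac\gamma2u^TCu-\sqrt\delta\,u^TW_n+o_P(1).
\end{equation}
With the calibration of \cite{hwb}, let $\hat\beta_n$ be any measurable minimizer of
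\[
\sum_{i=1}^n\rho(y_i-X_i^T\beta)+\sqrt{n\delta}\,J_\lambda(\beta).
\]

\begin{example}
Expansion \eqref{lan} is standard in the following cases, with $\delta=\E\rho'(\varepsilon_1)^2$; see \cite[Section 5]{hwb} and \cite{pollard}.
\begin{itemize}
\item Quadratic loss, for centered noise of finite positive variance. Here $\gamma=1$.
\item Huber loss with threshold $c$, for continuous noise with $\E\rho'(\varepsilon_1)=0$ and $\gamma=\PP[|\varepsilon_1|<c]>0$.
\item Quantile loss of order $\alpha$, for noise with $\alpha$-quantile $0$ and a density $f$ that is continuous and positive at $0$. Here $\gamma=f(0)$ and $\delta=\alpha(1-\alpha)$.\footnote{The two values of $\rho'(\varepsilon_1)$ have probabilities $\alpha$ and $1-\alpha$. The expression $(1-\alpha)^2+\alpha^2$ in \cite{hwb} omits these weights.}
\end{itemize}
\end{example}

Recall that $\patt(b)$ records the signs of $b$ and the ranks of its distinct absolute values. The next result is a uniform form of the pattern convergence in \cite{hwb}, and it uses the same convex optimality regions.

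\begin{theorem}\label{uniform}
Assume \eqref{lan}, with $p$ and $C\succ0$ fixed. Let $\hat\theta$ solve \eqref{local} with $\theta=\gamma\sqrt{n/\delta}\,\beta^0$. For every pattern $\mathfrak p$,
\[
\sup_{\beta^0\in\R^p}\big|\PP[\patt(\hat\beta_n)=\mathfrak p]-\PP[\patt(\hat\theta)=\mathfrak p]\big|\longrightarrow0 .
\]
In particular, under \eqref{block} and with suprema over vectors with support $S$,
\[
\lim_{n\to\infty}\sup_{\beta^0}\FDR(\hat\beta_n)=\sup_\theta\FDR(\Sigma,\theta).
\]
\end{theorem}

\begin{proof}
Take any sequence $\beta^0_n$, with corresponding $\theta_n$. Put $b_n=\gamma\sqrt{n/\delta}\,\hat\beta_n$ and $x_n=b_n-\theta_n$. After rescaling, $x_n$ minimizes
\[
Z_n(x)-x^TW_n+J_\lambda(\theta_n+x),
\]
where $Z_n$ is convex, $Z_n(0)=0$, and $Z_n(x)\to\frac12x^TCx$ in probability by \eqref{lan}. For convex functions, such convergence is uniform on compact sets \cite{pollard}. Bounding subgradients by difference quotients shows that the subgradients of $Z_n$ also converge to $Cx$, uniformly on compact sets in probability.

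By optimality, there is $g_n\in\partial Z_n(x_n)$ with $W_n-g_n\in\partial J_\lambda(b_n)$. Since $J_\lambda$ is Lipschitz, $g_n=O_P(1)$. If $\|x_n\|>t$, convexity gives $\|g_n\|\ge\min_{\|x\|=t}Z_n(x)/t$. This minimum tends to $t/2$ times the smallest eigenvalue of $C$. Hence $x_n=O_P(1)$ and $g_n=Cx_n+o_P(1)$.

Therefore $W_n^*:=W_n-g_n+Cx_n\overset d\to W$, and $b_n$ solves \eqref{local} exactly, with noise $W_n^*$. The subdifferential is constant on the convex set $\patt^{-1}(\mathfrak p)$, so
\[
\patt(b_n)=\mathfrak p\iff W_n^*\in C\,\patt^{-1}(\mathfrak p)+\partial J_\lambda(\mathfrak p)-C\theta_n .
\]
The same equivalence holds for $\hat\theta$ and $W$. The set on the right is convex. By Ranga Rao's theorem \cite{rao}, weak convergence to an absolutely continuous law on $\R^p$ is uniform over measurable convex sets. This proves the first claim. The second follows because $V/(R\vee1)$ is a function of the pattern.
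\end{proof}

Theorem \ref{main} and Corollary \ref{allp} therefore hold for $\lim_n\sup_{\beta^0}\FDR(\hat\beta_n)$, with the same constants for all three losses.

\section{Discussion}

For a fixed signal, the covariance among the relevant predictors has no effect on the limiting FDR, because all of them are eventually selected. Uniformly in the signal, it costs a logarithmic factor. For standardized designs of the form \eqref{block}, running SLOPE at $q=c\,q^*/\log(1/q^*)$ gives worst-case FDR $(c/e+o(1))q^*$ as $q^*\to0$. Every $c<e$ thus yields control at a sufficiently small target level $q^*$, and no $c>e$ does. The bound \eqref{linking} would require $c<1$.

Our constants are asymptotic, and we have not found the worst case for standardized predictors at a fixed level such as $q=0.05$. Also, the least favourable matrices are nearly singular. We do not know whether the inflation stays bounded when the condition number of $C$ does, or whether an added ridge penalty, as suggested in \cite{hwb}, removes it.

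\appendix
\section{Appendix}

\subsection{Failure at conventional levels}

Without standardization, a design of rank two already gives a large violation at the usual values of $q$.

\begin{proposition}
For every $q\in(0,1)$,
\[
\sup_{p,\,p_0}\mathcal F(p,p_0,q,\infty)\ge\sum_{r\ge3}\frac{1-e^{-qr}}{r(r+1)}
=(e^q-1)\log\frac1{1-e^{-q}}-\frac{1-e^{-q}}2-\frac{1-e^{-2q}}6 .
\]
This exceeds $0.114$ at $q=0.05$ and $0.169$ at $q=0.1$.
\end{proposition}

\begin{proof}
Fix integers $r_1>s\ge3$, and fix $M>1$ with $(\log r_1)/(M-1)<\log(3/2)$. Let $p$ be large, and put $\Delta=\lambda_1-\lambda_{r_1}$ and $\Delta'=\Delta/(M-1)$. For fixed $i,k$ we have $\lambda_1(\lambda_i-\lambda_k)\to\log(k/i)$ as $p\to\infty$. We may therefore assume
\begin{equation}\label{small}
M^s\Delta<\lambda_s,\qquad\Delta'<\lambda_2-\lambda_3 .
\end{equation}
Let $g_1=0$ and $g_i=M^i$ for $2\le i\le s$, and let $A$ have columns $(\lambda_i,Hg_i)^T$. Choose $\theta_2,\dots,\theta_s>0$ with $\sum_ig_i\theta_i=H^{-1/2}$. We let first $\theta_1$ and then $H$ tend to infinity.

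The function
\[
\tfrac12\|W_{I_0}-b_{I_0}\|^2+\tfrac12\Big(\xi_2-H\sum_{i=2}^sg_i(b_i-\theta_i)\Big)^2+J_{(\lambda_2,\dots,\lambda_p)}(b_{-1})-\sum_{i=2}^s\lambda_ib_i
\]
is nonnegative and is quadratic on each of finitely many polyhedra. A quadratic that is bounded below on a polyhedron attains its infimum there \cite{fw}, so a minimizer $b_{-1}$ exists. Define $b_1$ by $\xi_1-\sum_{i\le s}\lambda_i(b_i-\theta_i)=1$. For large $\theta_1$, the coordinate $b_1$ is strictly the largest in magnitude. Then $b$ satisfies \eqref{kkt}, with
\[
v_i=\lambda_i-\vartheta g_i\quad(i\le s),\qquad\vartheta=H^2\sum_ig_i(b_i-\theta_i)-H\xi_2 .
\]
Since $|v_2|\le\lambda_1$, the number $\vartheta$ is bounded. So $0<\sum_ig_ib_i<2H^{-1/2}$ for large $H$.

Let $\Omega$ be the event that $s/r+Y_r<1$ for all $r>r_1$. By \eqref{doob}, $\PP[\Omega]\to1$ as $r_1\to\infty$, uniformly in $p$. We work on $\Omega$. By \eqref{count}, tight sets have size at most $r_1$, so their members satisfy $|v_i|\ge\lambda_{r_1}$.

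Some $b_i$ with $2\le i\le s$ is positive, and for this index $\vartheta g_i\le\Delta$. By \eqref{small}, all of $v_1,\dots,v_s$ are then positive. Hence $0\le b_i<2H^{-1/2}$ for $2\le i\le s$.

Let $k\ge2$ be the largest index in $S$ that lies in a tight set. Then $U\le k$ and $\vartheta g_k\le\Delta$, so $\vartheta\sum_{i<k}g_i\le\Delta'$. Feasibility on $\{1,\dots,k-1,j\}$ gives $|v_j|\le\lambda_k+\Delta'$ for every null $j$. Put $Z=\max_{j\in I_0}|W_j|$. We make two observations.

\begin{itemize}
\item If $k\ge3$, then $Z\le\lambda_k+\Delta'+2H^{-1/2}$. Otherwise some null has $|b_j|>2H^{-1/2}$, so a tight level set contains $1$ and $j$ but not $2$. Lemma \ref{tight} gives $v_2\le\lambda_3$. Hence $\lambda_2-\lambda_3\le\vartheta g_2\le\Delta'$, contrary to \eqref{small}.
\item If $b_{I_0}=0$, then $Z\le\lambda_{s+1}$. Indeed, the largest index $i\ge2$ in the support has $v_i\ge\lambda_i$, so $\vartheta\le0$. Now apply feasibility to $S\cup\{j\}$.
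\end{itemize}

Thus, for $3\le r\le s$, the inequality $Z>\lambda_r+\Delta'$ implies $b_{I_0}\ne0$ and $U+1\le r$ for large $H$. By Fatou's lemma and Lemma \ref{perturb},
\[
\mathcal F(p,p-s,q,\infty)\ge\sum_{r=3}^s\frac{\PP[Z>\lambda_r+\Delta']}{r(r+1)}-\PP[\Omega^c].
\]
As $p\to\infty$, the probability in the sum tends to $1-\exp(-qr\,r_1^{-1/(M-1)})$. Finally, let $M$, $r_1$ and $s$ tend to infinity, in this order.
\end{proof}

\end{document}
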